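\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\opt}{{\rm opt}}
\newcommand{\cng}{{\rm cong}}
\newcommand{\qed}{\hfill$\Box$}

\title{Mapping Strategies That Make Single-Path Routing Competitive\\ for Bounded-Degree Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interconnects such as PERCS stripe messages over many paths, because one fixed path per pair of processors
can cause congestion polynomially larger than the optimum.
We show that for bounded-degree jobs, the mapping of tasks to processors can take over the role of striping.
Consider any undirected network of size $n$, with link capacities at least one and message sizes at most one.
For every $\Delta$ there is a single-path routing table, fixed before the job is known, under which every job of degree at most $\Delta$
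has a mapping of congestion $O(\log n)\cdot\opt+O(\Delta^2\log^2 n)$.
Here $\opt$ is the least congestion over all mappings and all job-dependent multi-path routings.
In the worst case the factor $O(\log n)$ is optimal up to $O(\log\log n)$.
On a scalable version of PERCS with unit capacities and unit messages, direct routing itself achieves
$O(\Delta\cdot\opt+\Delta\log 2\Delta)$ on all types of links.
\end{abstract}

\section{Introduction}
\label{intro}
The PERCS machine is a two-level direct network: its nodes are grouped into cliques, called supernodes, and every two supernodes are linked.
It offers a direct routing scheme, which uses short paths, and an indirect scheme, which stripes each message over many longer ones.
The case for striping is classical. Suppose that a routing table fixes one path for each pair of nodes in an $n$-node network of degree $d$.
Borodin and Hopcroft~\cite{BH} showed that such a table handles some permutation badly, and Kaklamanis et al.~\cite{KKT}
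sharpened the lower bound on the congestion to $\Omega(\sqrt n/d)$.
Striping, or equivalently a random choice of paths, removes this obstacle on the hypercube~\cite{VB}.
R\"acke~\cite{Racke} proved that every undirected network has a striping scheme within a factor $O(\log n)$ of the optimal congestion.

The lower bound assumes that an adversary decides which \emph{processors} communicate.
In a parallel computer, the job decides only which \emph{tasks} communicate, and the system is free to map the tasks to processors.
Chakaravarthy et al.~\cite{PERCS}, following the experiments of Bhatele et al.~\cite{Bhatele}, studied this freedom on PERCS.
They identified two principles, load reduction and load distribution, and applied them to the Halo and Transpose patterns.
For Halo, their mod-coloring doubles the direct-routing throughput of supernode blocking on the global links,
but it still trails indirect routing.
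Their work raises a general question. If the paths are fixed once and for all, and only the mapping may depend on the job,
how close can we get to the best mapping combined with the best routing?

The earlier work known to us does not answer this question.
Mappings for fixed routes have been designed for special patterns on special topologies, such as
linear-complement patterns on hypercubes~\cite{Hou}, collectives on fat-trees~\cite{Zahavi} and stencils on dragonflies~\cite{PERCS,Prisacari}.
Bansal et al.~\cite{Bansal} treat general networks, but choose the routes together with the mapping.
The closest work is on semi-oblivious routing, where each pair has several fixed paths and a choice among them is made after the traffic is known.
Zuzic, Haeupler and Roeyskoe~\cite{ZHR} showed that $O(\log n/\log\log n)$ sampled paths per pair give the competitive ratio
$O(\log^3 n/\log\log n)$ for $\{0,1\}$-demands. They also showed that, with given endpoints, asymptotically fewer paths
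cannot give a polylogarithmic ratio.
Hajiaghayi, Kleinberg and Leighton~\cite{HKL} proved a lower bound of $\Omega(\log n/\log\log n)$ for polynomially many paths.

{\bf Our contributions.}
We answer the question for jobs of bounded degree, up to a factor $O(\log\log n)$ and a polylogarithmic additive term.
A job has degree at most $\Delta$ if every task is an end of at most $\Delta$ messages.
We take message sizes to be at most one and link capacities to be at least one.
We write $\opt$ for the least congestion of the job over all mappings and all multi-path routings.
\begin{itemize}
\item {\bf Every network (Theorem~\ref{thm:main}).}
For every undirected network of size $n$ and every $\Delta$, there is a table with \emph{one} path per pair of processors
under which every job of degree at most $\Delta$ has a mapping of congestion
\[
O(\log n)\cdot\opt+O(\Delta^2\log^2 n).
\]
Thus a deterministic table attains R\"acke's factor. No spare processors are needed.

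\item {\bf Large nodes (Theorem~\ref{thm:fat}).}
Suppose that every node with processors has at least $C\Delta\log n$ of them, for an absolute constant $C$.
Then \emph{any} oblivious striping scheme can be replaced by a single-path table, and it is enough to permute the tasks inside each node.
The load on each link grows by at most a constant factor plus $O(\Delta\log n)$.

\item {\bf A lower bound (Theorem~\ref{thm:lower}).}
On some networks, every table loses a factor $\Omega(\log n/\log\log n)$ on some job of degree $9$, under every mapping.
This remains so if an additive term $n^{1/5}$ is allowed.

\item {\bf PERCS (Theorem~\ref{thm:percs}).}
Consider a scalable PERCS network with unit capacities and one link per pair of supernodes.
Under its direct routing, every job of degree at most $\Delta$ with unit messages has a mapping of congestion
$O(\Delta\cdot\opt+\Delta\log2\Delta)$, on local and global links alike.
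\end{itemize}

The table of the first two results is sampled from a striping scheme, as the paths of~\cite{ZHR} are.
The new difficulty is that a message cannot choose its path.
Moving one task changes the paths of all its messages, and every processor must be used.
So it is not enough that each message has one good path.
We show that, for every job, \emph{nearly all} the relevant table entries are good, with only a constant-factor loss and a small additive term in the load.
We then avoid the remaining entries by the local lemma for permutations.

The scope of the study is as follows:
(i) as in~\cite{PERCS}, we measure only link loads;
(ii) concurrent jobs are treated as one job and are mapped together;
(iii) the bounds deteriorate with $\Delta$, so they address sparse patterns such as Halo and not dense ones such as Transpose;
(iv) the constants are large, and the results are asymptotic.
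Our algorithms convert any given mapping into one that suits the table, in randomized polynomial time.
We do not address the problem of finding the mapping that attains $\opt$.

\section{Architectures}
\label{architecture}
A {\em network} is a connected undirected multigraph. Every link $e$ has a capacity $c_e\geq1$, and every node houses zero or more {\em processors}.
Communication inside a node is free.
The {\em size} $n$ is the largest of the numbers of nodes, links and processors. We assume $n\geq4$.
Logarithms are to the base two, and $\mathrm{e}$ is Euler's number.

The {\em scalable PERCS network} has $k$ supernodes, $W$ nodes per supernode and $s$ processors per node, where $W$ divides $k$ and $k\leq W^2$.
Any two nodes of a supernode are joined by an {\em L-link}.
Any two supernodes $a$ and $b$ are joined by one {\em D-link}, which runs from node $b\bmod W$ of $a$ to node $a\bmod W$ of $b$.
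We say that $b$ is {\em attached} to the former node.
At most $k/W$ supernodes are attached to a node, so a node has fewer than $2W$ links.
All capacities are one.
In the actual machine $W=32$, $s=4$ and $k\leq512$, and the link bandwidths differ by a factor of less than five~\cite{PERCS}.

\section{Problem Statement}
\label{problem}
A {\em job} $J$ has as many tasks as there are processors; a smaller job is padded with silent tasks.
A {\em message} $g=(i,j)$ goes from a task $i$ to another task $j$ and has a size $w_g\in(0,1]$.
Throughout, $\Delta\geq1$ bounds the number of messages that a task sends or receives. For Halo, $\Delta=8$.
A {\em mapping} $\pi$ is a bijection from the tasks to the processors.

A {\em table} $P$ gives, for every ordered pair $(u,v)$ of processors, one simple path $P(u,v)$ between their nodes.
The path is empty if the two nodes coincide.

{\bf Congestion: }
Under $P$ and $\pi$, the message $(i,j)$ follows $P(\pi(i),\pi(j))$.
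The {\em load} of a link is the total size of the messages that use it.
The {\em congestion} $\cng(P,J,\pi)$ is the largest ratio of load to capacity; throughput is inversely proportional to it.
Let $\opt(J,\pi)$ be the least congestion possible under $\pi$ when each message may be split arbitrarily over all paths, with full knowledge of $J$.
Let $\opt(J)=\min_\pi\opt(J,\pi)$.

{\bf Mapping Problem: }
The table $P$ is fixed first. An adversary who knows $P$ then presents a job $J$.
We must find a mapping $\pi$ for which $\cng(P,J,\pi)$ is close to $\opt(J)$.

\section{Direct Routing}
\label{direct}
We begin with PERCS, where the table is prescribed. The load distribution lemma of this section holds for every table,
and it is used again in Section~\ref{general}.

\subsection{Routing Scheme}
The {\em direct table} joins two nodes of one supernode by their L-link.
Between different supernodes it uses the unique D-link, preceded and followed by one L-link where necessary.
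Every path has at most three links.

\subsection{Principles}
\label{principles}
Fix a network, a table $P$, a job and an initial mapping $\pi_0$.
Partition the processors into {\em blocks} of arbitrary sizes, and let $K(i)$ be the block containing $\pi_0(i)$.
A {\em rearrangement} of $\pi_0$ is a mapping $\pi$ with $\pi(i)\in K(i)$ for every task $i$.

For a message $g=(i,j)$, we view $K(i)\times K(j)$ as a matrix, some of whose pairs may be declared {\em forbidden}. The other pairs are {\em allowed}.
Put
\begin{equation}
\label{eqn:nu}
p_g(e)=\frac{|\{(u,v)\in K(i)\times K(j):\ (u,v)\mbox{ is allowed and } e\in P(u,v)\}|}{|K(i)|\,|K(j)|},
\qquad
\nu(e)=\sum_g w_g\,p_g(e).
\end{equation}
If nothing is forbidden, $\nu(e)$ is the expected load on $e$ when the two ends of each message land independently and uniformly in their blocks.
The following lemma says that one rearrangement comes close to these averages on all links at once.

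\begin{lemma}
\label{lem:distribute}
Let the job have degree at most $\Delta$, and let the paths of $P$ have at most $H\geq1$ links.
Suppose that, for every message, at most a $1/(256\Delta)$ fraction of each row and of each column of its matrix is forbidden.
Then some rearrangement of $\pi_0$ puts a load of at most
\[
174\,\nu(e)+4\Delta\log(512\Delta H)
\]
on every link $e$. It can be found in expected polynomial time.
\end{lemma}

The proof splits the messages into matchings and applies the local lemma to a random rearrangement.
The bad events are that a message lands on a forbidden pair, and that too many messages of one matching land on one link.
The details are in Appendix~\ref{app:distribute}.

\subsection{Mapping Strategy for Bounded-Degree Jobs}
A mapping that is good under some routing has few tasks that communicate outside their node, and few that communicate outside their supernode.
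We scatter the former over their supernode and the latter over the whole machine.

\begin{theorem}
\label{thm:percs}
Let $P$ be the direct table of a scalable PERCS network. Every job $J$ of degree at most $\Delta$ whose messages all have size one
has a mapping $\pi$ with
$\cng(P,J,\pi)=O(\Delta\cdot\opt(J)+\Delta\log2\Delta)$.
\end{theorem}

\noindent{\it Proof.}
Let $\pi_0$ attain $\opt(J)$, and put $\lambda=\max\{1,\lceil\opt(J)\rceil\}$.
Under $\pi_0$, at most $2\lambda W$ messages have exactly one end in a given node, and at most $\lambda k$ have exactly one end in a given supernode.

Put $x=\min\{s,2\lambda W\}$. Choose a set $X$ with exactly $x$ tasks from each node, containing all tasks that communicate outside their node.
If $xW\geq2\lambda k$, put $y=\lambda k$ and choose $Y\subseteq X$ with exactly $y$ tasks from each supernode,
containing all tasks that communicate outside their supernode.
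Otherwise put $y=xW$ and $Y=X$.
In both cases $y\leq2\lambda k$, and the part of $X\setminus Y$ in a supernode is empty or has at least $xW/2$ tasks.

The processors of $Y$ form one block. In each supernode, the processors of $X\setminus Y$, if any, form one block.
Every other processor is a block by itself. Nothing is forbidden. We now bound $\nu(e)$.

A message with no end in $X$ stays inside a node, and we ignore it.
Call any other message {\em global} if it has an end in $Y$, and {\em local} otherwise.
A local message stays inside a supernode.
Designate one end of each message as {\em free}, taking it from $Y$ for a global message and from $X$ for a local one.
The other end is the {\em anchor}. Let the ends land independently and uniformly in their blocks. We use three facts.
\begin{itemize}
\item[(a)] In expectation, at most $2\Delta x$ anchors land on a given node.
Indeed, each of its $x$ processors in $\pi_0(X)$ receives at most $\Delta$ ends in expectation.
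An anchor outside $X$ does not move, and its free end is one of the $x$ tasks of $X$ that $\pi_0$ puts in the same node.
\item[(b)] In expectation, at most $2\Delta y$ anchors of global messages land in a given supernode.
The argument is the same, with $Y$ in place of $X$, since an anchor outside $Y$ stays in its supernode.
\item[(c)] The free end of a global message lands in a given supernode with probability $1/k$,
and on a given node with probability at most $x/(ky)$.
Any free end lands on a given node with probability at most $\max\{1/k,\ x/(xW/2)\}=2/W$.
\end{itemize}

For a D-link, (b) and (c) give $\nu(e)\leq2\cdot2\Delta y/k\leq8\Delta\lambda$.

Now let $e$ be the L-link between nodes $u$ and $v$. It is used when the two ends land on $u$ and $v$.
This contributes at most $2\cdot2\Delta x\cdot2/W=8\Delta x/W$.
It is also used when one end lands on $u$ and the other in a supernode attached to $v$, or vice versa.
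Distinguishing which end is the anchor, we see that this contributes at most
\[
2\left(2\Delta x\cdot\frac kW\cdot\frac1k+\frac kW\cdot2\Delta y\cdot\frac{x}{ky}\right)=\frac{8\Delta x}{W}.
\]
Hence $\nu(e)\leq16\Delta x/W\leq32\Delta\lambda$. Lemma~\ref{lem:distribute} with $H=3$ completes the proof.
\qed

\section{Mapping Strategies for Arbitrary Networks}
\label{general}
On an arbitrary network we design the table as well. We first treat networks with many processors per node,
and then reduce the general case to this one.

\subsection{Routing Scheme}
An {\em oblivious scheme} $R$ gives, for each ordered pair $(a,b)$ of nodes, a probability distribution on the simple paths from $a$ to $b$.
A message from $a$ to $b$ is striped according to this distribution.
We write $R_{ab}(e)$ for the fraction of it that uses the link $e$.
The indirect routing of PERCS is such a scheme.
R\"acke's theorem~\cite{Racke} states that every network has an oblivious scheme, computable in polynomial time,
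whose congestion for any demands between nodes is $O(\log n)$ times the optimum for those demands.

The {\em table sampled from $R$} is obtained by drawing each path $P(u,v)$ from the distribution for the nodes of $u$ and $v$,
independently for all ordered pairs of processors. The draw is made once, before any job is known.

\subsection{Principles}
\label{principles-general}
A random rearrangement does not suffice for the sampled table.
The adversary can choose many pairs of blocks whose matrices each contain a path through one particular link,
and the average load on that link is then far larger than under $R$.
We show that all such attacks are defeated by deleting a few entries from each row, or from each column.

A {\em line} is a list of at most $n$ random sets of links, called its {\em entries}.
For a collection $Q$ of lines, let $\mu_Q(e)$ be the expected number of entries in these lines that contain $e$.

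\begin{lemma}
\label{lem:trim}
Consider at most $n^2$ lines, all of whose entries are mutually independent.
With probability at least $1-4n^{-4}$, the following holds for every collection $Q$ of these lines.
One can strike out at most $24\log n$ entries from each line of $Q$ so that every link $e$ lies in at most
$176\,(\mu_Q(e)+\log^2n)$ of the remaining entries of $Q$.
The entries to be struck out can be found by linear programming.
\end{lemma}

The proof has two steps. The first uses the deletion process of~\cite{ZHR} to remove few entries \emph{in total}, which serves half of the lines.
Repeating it for the other lines would multiply $\mu_Q(e)$ by $\log n$.
The second step avoids this loss by a duality argument, in which the extra logarithm affects only the additive term.
The details are in Appendix~\ref{app:trim}.

\subsection{Mapping Strategy for Large Nodes}

\begin{theorem}
\label{thm:fat}
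Suppose that every node houses either no processors or at least $m$.
Let $R$ be an oblivious scheme whose paths have at most $H\geq1$ links.
With probability at least $1-8n^{-4}$, the table sampled from $R$ has the following property.
For every $\Delta\leq m/(6144\log n)$, every job of degree at most $\Delta$ and every mapping $\pi_0$,
there is a mapping $\pi$ that keeps each task in its node and puts a load of
\[
O\!\left(\ell_R(e)+\Delta\log(2\Delta H)+\frac{\Delta\log^2n}{m}\right)
\]
on every link $e$. Here $\ell_R(e)$ is the load on $e$ under $R$ and $\pi_0$.
Given the numbers $R_{ab}(e)$, the mapping $\pi$ can be found in expected polynomial time.
\end{theorem}

\noindent{\it Proof.}
Divide the processors of each node into blocks with sizes between $m$ and $2m$.
For blocks $A$ and $B$, the paths $P(u,v)$ with $u\in A$ and $v\in B$ form a matrix.
Let $R_{AB}(e)$ be the probability that an entry of this matrix contains $e$.
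The rows of all these matrices are at most $n^2$ lines with independent entries, and so are the columns.
With probability at least $1-8n^{-4}$, the conclusion of Lemma~\ref{lem:trim} holds for both families.
This event does not refer to any job, and we assume that it occurs.

Now fix the job and $\pi_0$. Let $w(A,B)\leq2m\Delta$ be the total size of the messages from $A$ to $B$.
For each integer $r\geq0$, let $Q_r$ be the set of pairs $(A,B)$ with
\[
2^{-r}m\Delta<w(A,B)\leq2^{1-r}m\Delta .
\]
Apply Lemma~\ref{lem:trim} to the collection of all rows of the matrices in $Q_r$, and separately to the collection of all their columns.
Forbid an entry if it is struck out \emph{both} times.
Then each row and each column has at most $24\log n\leq m/(256\Delta)$ forbidden entries, as Lemma~\ref{lem:distribute} requires.

An allowed entry survives at least one of the two applications.
So the number of allowed entries of the matrices in $Q_r$ that contain $e$ is at most
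\[
352\Big(\sum_{(A,B)\in Q_r}|A|\,|B|\,R_{AB}(e)+\log^2n\Big).
\]
By (\ref{eqn:nu}), each of them contributes $w(A,B)/(|A||B|)\leq2^{1-r}\Delta/m$ to $\nu(e)$.
For $(A,B)\in Q_r$ we also have $(2^{1-r}\Delta/m)\,|A||B|\leq8\cdot2^{-r}m\Delta<8\,w(A,B)$.
Since $\ell_R(e)=\sum_{A,B}w(A,B)R_{AB}(e)$, summing over $r$ gives
\[
\nu(e)\leq352\left(8\,\ell_R(e)+\frac{4\Delta\log^2n}{m}\right).
\]
Lemma~\ref{lem:distribute} now provides $\pi$. It keeps each task in its block, and hence in its node.
\qed

\medskip
{\it Remark: }If $\Delta$ and $H$ are constants and also $m\geq\log^2n$, the load is $O(\ell_R(e)+1)$.
Messages inside a node can be ignored throughout, so only the messages between different nodes count towards $\Delta$.

\subsection{Mapping Strategy for Nodes of Any Size}
We now prove the main result. Nearby processors are grouped so that they act as one large node.

\begin{theorem}
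\label{thm:main}
For every network of size $n$ and every $\Delta\geq1$, there is a table $P$ with the following property.
For every job $J$ of degree at most $\Delta$ and every mapping $\pi_0$, there is a mapping $\pi$ with
\[
\cng(P,J,\pi)\leq O(\log n)\cdot\opt(J,\pi_0)+O(\Delta^2\log^2n).
\]
In particular, the bound holds with $\opt(J)$ in place of $\opt(J,\pi_0)$.
If every node with processors has at least $6144\Delta\log n$ of them, the additive term is $O(\Delta\log n)$.
A randomized polynomial-time algorithm produces such a table with probability at least $1-8n^{-4}$,
and $\pi$ is then found from $J$ and $\pi_0$ in expected polynomial time.
\end{theorem}

\noindent{\it Proof.}
Put $m=\lceil6144\Delta\log n\rceil$.
If there are fewer than $m$ processors, there are fewer than $m\Delta$ messages, and any table will do.
So assume that there are at least $m$ processors. In particular, $\Delta\leq n$.

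Suppose first that every node with processors has at least $m$ of them.
Apply Theorem~\ref{thm:fat} to R\"acke's scheme, with $H=n$.
Since $c_e\geq1$ and $\Delta\log^2n/m\leq\log n$, we obtain the congestion
\begin{equation}
\label{eqn:fat}
O(\log n)\cdot\opt(J,\pi_0)+O(\Delta\log n).
\end{equation}

In general, take a closed walk that traverses each link of a spanning tree twice.
List the processors in the order in which the walk first visits their nodes.
Cut the list into consecutive groups with sizes between $m$ and $2m$.
The {\em hub} of a group is the node of its first processor.
The {\em access path} of a processor is the tree path from its node to its hub.

The access paths of a group use only links of the portion of the walk between the first visits to its first and last nodes.
The portions of different groups share no step of the walk, so every link serves at most two groups.
Under any mapping, a group contains at most $2m\Delta$ ends of messages.
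Hence sending every message along the access paths of its two ends puts a load of at most $4m\Delta$ on any link.

Form a new network by moving every processor to its hub, keeping all nodes and links. Its optimum satisfies
\[
\opt'(J,\pi_0)\leq\opt(J,\pi_0)+4m\Delta,
\]
because any routing in the original network can be extended along the access paths.
The new network has a table $P'$ that satisfies (\ref{eqn:fat}) with $\opt'$ in place of $\opt$.
Let $P(u,v)$ be a simple path between the nodes of $u$ and $v$ inside the union of $P'(u,v)$ and the two access paths.
For the mapping $\pi$ found for $P'$, we get
\[
\cng(P,J,\pi)\leq O(\log n)\cdot\big(\opt(J,\pi_0)+4m\Delta\big)+O(\Delta\log n)+4m\Delta .
\]
This is the claimed bound, since $m=O(\Delta\log n)$.
\qed

\medskip
{\it Remark: }Suppose that all sizes and capacities are one, and that the job-dependent routing must also send each message along one path.
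Its congestion is then at least one, unless no message leaves its node, in which case every table has congestion zero.
Against this benchmark, Theorem~\ref{thm:main} gives the ratio $O(\Delta^2\log^2n)$ with no additive term, and $O(\Delta\log n)$ for large nodes.
Theorem~\ref{thm:percs} gives the ratio $O(\Delta\log2\Delta)$.

\section{Lower Bounds}
\label{lower}
We first show that the factor in Theorem~\ref{thm:main} is nearly optimal. We then examine the node size required in Theorem~\ref{thm:fat}.

\subsection{Arbitrary Mappings}

\begin{theorem}
\label{thm:lower}
For infinitely many $n$, there are a network of size $n$ with unit capacities and a number $M\geq n^{1/5}$ with the following property.
For every table $P$ there is a job $J$, of degree at most $9$ and with unit messages, such that $\opt(J)\leq M$ and
\[
\cng(P,J,\pi)=\Omega\!\left(\frac{\log n}{\log\log n}\right)\cdot M\qquad\mbox{for every mapping }\pi .
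\]
In this network, every node with processors has at least $n^{3/5}$ of them.
\end{theorem}

Hajiaghayi et al.~\cite{HKL} obtained this order of loss on series-parallel networks when the endpoints are given.
We too use a series-parallel network, but their bound does not apply as it stands.
A mapping can move the endpoints elsewhere, and it can use tasks as relays to assemble paths that are not in the table.
We prevent the first by making the endpoints part of expanders of distinct sizes, each of which is forced into its own node.
We control the second by Menger's theorem, which shows that half of the traffic uses $O(\log n)$ relays.
The full proof is in Appendix~\ref{app:lower}.

\subsection{Mappings Inside Nodes}
Consider two nodes without processors, joined by $q$ parallel {\em middle links} of capacity one.
Attach $N$ leaves to each of them by links of capacity $m^2$, and give each leaf $m$ processors.
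The following pigeonhole argument is in the spirit of the lower bounds in~\cite{BH,ZHR}.

\begin{proposition}
\label{prop:size}
Fix any table for this network, and consider only the mappings that keep each task in the node given by $\pi_0$.
\begin{itemize}
\item[(i)] If $N=q^{m+1}$, there are a job $J$ of degree $1$ and a mapping $\pi_0$ with $\opt(J,\pi_0)\leq m$,
for which all these mappings have congestion at least $q/m$.
\item[(ii)] If $N=q^2$, there are a job $J$ of degree $m$ and a mapping $\pi_0$ with $\opt(J,\pi_0)\leq m^2$,
for which all these mappings have congestion at least $q$.
\end{itemize}
\end{proposition}

\noindent{\it Proof.}
Match the leaves on one side with those on the other, forming $N$ pairs $(A,B)$. All messages below have size one.

For (i), label a pair by the sequence of middle links on the $m$ paths from the first processor of $A$ to the processors of $B$.
Some $q$ pairs have the same label. In each of them, let the tasks of $A$ send one message each, to distinct tasks of $B$.
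The $q$ first processors then send $q$ messages over at most $m$ middle links, however the tasks are permuted.

For (ii), label a pair by the middle link on the path from the first processor of $A$ to the first processor of $B$.
Again some $q$ pairs have the same label. In each of them, let every task of $A$ send a message to every task of $B$.
The common link carries at least $q$ messages.

In both cases, giving each of the $q$ pairs its own middle link proves the bound on $\opt(J,\pi_0)$.
\qed

\medskip
By (i), a polylogarithmic guarantee from permutations inside nodes requires $m=\Omega(\log n/\log\log n)$, even for $\Delta=1$.
By (ii), for polylogarithmic $m$ it also requires $m>\Delta$.

\begin{thebibliography}{99}
\bibitem{Bansal}
N.~Bansal, K.-W. Lee, V.~Nagarajan and M.~Zafer, ``Minimum congestion mapping in a cloud,'' in \emph{PODC}, 2011.

\bibitem{Bhatele}
A.~Bhatele, N.~Jain, W.~D. Gropp and L.~V. Kale, ``Avoiding hot-spots on two-level direct networks,'' in \emph{SC}, 2011.

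\bibitem{Bollobas}
B.~Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol.~9, 1988.

\bibitem{BH}
A.~Borodin and J.~E. Hopcroft, ``Routing, merging, and sorting on parallel models of computation,'' \emph{J. Comput. System Sci.}, vol.~30, 1985.

\bibitem{PERCS}
V.~T. Chakaravarthy, N.~P.~K. Katta, M.~Kedia, R.~Rajamony, A.~Ramanan and Y.~Sabharwal,
``Mapping strategies for the PERCS architecture,'' arXiv:1208.2849, 2012.

\bibitem{ES}
P.~Erd\H{o}s and J.~Spencer, ``Lopsided Lov\'asz local lemma and Latin transversals,'' \emph{Discrete Appl. Math.}, vol.~30, 1991.

\bibitem{HKL}
M.~T. Hajiaghayi, R.~Kleinberg and T.~Leighton, ``Semi-oblivious routing: lower bounds,'' in \emph{SODA}, 2007.

\bibitem{HS}
D.~G. Harris and A.~Srinivasan, ``A constructive algorithm for the Lov\'asz local lemma on permutations,'' in \emph{SODA}, 2014.
Full version: arXiv:1612.02663.

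\bibitem{Hou}
Y.~Hou, C.-M. Wang, C.-Y. Ku and L.-H. Hsu, ``Optimal processor mapping for linear-complement communication on hypercubes,''
\emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~12, 2001.

\bibitem{KKT}
C.~Kaklamanis, D.~Krizanc and T.~Tsantilas, ``Tight bounds for oblivious routing in the hypercube,'' \emph{Math. Systems Theory}, vol.~24, 1991.

\bibitem{LS}
L.~Lu and L.~Sz\'ekely, ``Using Lov\'asz local lemma in the space of random injections,'' \emph{Electron. J. Combin.}, vol.~14, 2007.

\bibitem{Prisacari}
B.~Prisacari, G.~Rodriguez, P.~Heidelberger, D.~Chen, C.~Minkenberg and T.~Hoefler,
``Efficient task placement and routing of nearest neighbor exchanges in dragonfly networks,'' in \emph{HPDC}, 2014.

\bibitem{Racke}
H.~R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{STOC}, 2008.

\bibitem{VB}
L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel communication,'' in \emph{STOC}, 1981.

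\bibitem{Zahavi}
E.~Zahavi, ``Fat-tree routing and node ordering providing contention free traffic for MPI global collectives,''
\emph{J. Parallel Distrib. Comput.}, vol.~72, 2012.

\bibitem{ZHR}
G.~Zuzic \textcircled{r} B.~Haeupler \textcircled{r} A.~Roeyskoe, ``Sparse semi-oblivious routing: few random paths suffice,''
in \emph{PODC}, 2023. arXiv:2301.06647.
\end{thebibliography}

\appendix

\section{Load Distribution: Proof of Lemma~\ref{lem:distribute}}
\label{app:distribute}
We use the lopsided local lemma for permutations~\cite{ES,LS}, in the form of~\cite[Theorem~1.1]{HS}.
Consider several independent uniformly random bijections, and a family of bad events, each of which prescribes the images of some elements.
Write $B\sim B'$ if the two events involve a common element of a domain or of a range; in particular, $B\sim B$.
Suppose that nonnegative numbers $x(B)$ satisfy
\begin{equation}
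\label{eqn:lll}
x(B)\geq\Pr[B]\prod_{B'\sim B}(1+x(B'))
\end{equation}
for all $B$. Then some outcome avoids all the bad events.
The swapping algorithm of~\cite{HS} finds one after at most $\sum_Bx(B)$ resampling steps in expectation.

We apply this to a uniformly random rearrangement, which consists of one independent bijection per block.
In a block of size $q$, the probability that $t$ given tasks receive $t$ given distinct processors is
\begin{equation}
\label{eqn:perm}
(q-t)!/q!\leq(q!)^{-t/q}\leq(\mathrm{e}/q)^t .
\end{equation}

{\bf Bad events: }
By greedy edge coloring, split the messages into at most $2\Delta$ matchings.
Split each matching into {\em batches}, one for each size range $(2^{-r-1},2^{-r}]$ with $r\geq0$.
For a batch $\beta$ and a link $e$, put
\[
\nu_\beta(e)=\sum_{g\in\beta}p_g(e),\qquad
t_\beta(e)=\big\lceil87\,\nu_\beta(e)+\log(256\Delta H)\big\rceil .
\]
A {\em placement} of a message $(i,j)$ is a prescription $\pi(i)=u$, $\pi(j)=v$, where $u\in K(i)$, $v\in K(j)$ and $u\neq v$.
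Its {\em weight} is $16/(|K(i)||K(j)|)$. There are two types of bad events:
\begin{itemize}
\item[(1)] a single forbidden placement;
\item[(2)] for a batch $\beta$ and a link $e$, a set of $t_\beta(e)+1$ allowed placements of distinct messages of $\beta$,
on pairwise distinct processors, whose paths all contain $e$.
\end{itemize}
Let $x(B)$ be the product of the weights of the placements in $B$.
An event with $t$ placements involves $2t$ distinct tasks and $2t$ distinct processors.
By (\ref{eqn:perm}) and $\mathrm{e}^2<8$, it has $\Pr[B]\leq2^{-t}x(B)$.

{\bf Verifying the condition: }
Let $z$ be a task or a processor. We claim that the placements involving $z$ have total weight at most $16\Delta$,
and that the forbidden ones among them have total weight at most $1/16$.
If $z$ is a task, it has at most $\Delta$ messages, and the placements of each weigh at most $16$ in total.
If $z$ is a processor of a block $K$, there are at most $\Delta|K|$ ends of messages in $K$.
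The placements that put a given end on $z$ lie in one row or column, and weigh at most $16/|K|$ in total.
In both cases, restricting to forbidden placements multiplies the bound by $1/(256\Delta)$. This proves the claim.

Next fix an allowed placement of a message of $\beta$ and a link $e$ on its path, and write $t=t_\beta(e)$.
The allowed placements of $\beta$ whose paths contain $e$ have total weight $16\nu_\beta(e)$.
So the sum, over all sets of $t$ such placements, of the product of their weights is at most
\[
\frac{(16\nu_\beta(e))^t}{t!}\leq\left(\frac{16\,\mathrm{e}\,\nu_\beta(e)}{t}\right)^t\leq2^{-t}\leq\frac1{256\Delta H},
\]
where we used $32\,\mathrm{e}<87$.
There are at most $H$ choices of $e$.
Hence the events of type (2) involving $z$ have a total $x$-value of at most $16\Delta\cdot H/(256\Delta H)=1/16$.
Together with type (1), the total is at most $1/8$.

An event $B$ with $t$ placements involves $4t$ tasks and processors. Therefore
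\[
\prod_{B'\sim B}(1+x(B'))\leq\exp(4t/8)\leq2^t,
\]
and (\ref{eqn:lll}) holds.

{\bf The load: }
If no bad event occurs, every message has an allowed placement, and at most $t_\beta(e)$ messages of $\beta$ use $e$.
Let $r(\beta)$ be the index of the size range of $\beta$, so that $w_g\leq2^{-r(\beta)}<2w_g$ for $g\in\beta$.
Since $\sum_\beta2^{-r(\beta)}\leq4\Delta$, the load on $e$ is at most
\[
\sum_\beta2^{-r(\beta)}\big(87\,\nu_\beta(e)+\log(512\Delta H)\big)\leq174\,\nu(e)+4\Delta\log(512\Delta H).
\]
Finally, $\sum_Bx(B)\leq n/8$. A bad event that currently holds can be found by checking each placement
and counting the messages of each batch on each link. So the swapping algorithm takes expected polynomial time.
\qed

\section{Trimming the Table: Proof of Lemma~\ref{lem:trim}}
\label{app:trim}
For a collection $Q$ of lines, put $\theta_Q(e)=11\mu_Q(e)+\log2n$.

\subsubsection*{Step 1: Few deletions in total}
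We show that the following holds with probability at least $1-4n^{-4}$.
\begin{itemize}
\item[$(*)$] For every nonempty $Q$, one can delete at most $6|Q|\log n$ entries of $Q$ in total,
so that every link $e$ lies in at most $\theta_Q(e)$ of the remaining entries of $Q$.
\end{itemize}

Fix $Q$, and go through the links in a fixed order.
If the current link $e$ lies in more than $\theta_Q(e)$ surviving entries, delete all of them.
Let $S_e$ be the set deleted at $e$, and let $Z=\sum_e|S_e|$.
The sets $S_e$ are disjoint, each is empty or has more than $\theta_Q(e)$ members, and every member of $S_e$ contains $e$.

We bound $\mathbb{E}[2^Z]$ by summing over all families of disjoint sets of such sizes.
For a fixed family, the events ``this member of $S_e$ contains $e$'' concern distinct entries, so they are independent.
After multiplying their probabilities, we may drop the requirement of disjointness. This gives
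\[
\mathbb{E}[2^Z]\leq\prod_e\Big(1+\sum_{b>\theta_Q(e)}\frac{(2\mu_Q(e))^b}{b!}\Big).
\]
Since $11>4\mathrm{e}$, each term of the inner sum is at most $(2\,\mathrm{e}\,\mu_Q(e)/b)^b\leq2^{-b}$.
The inner sum is therefore at most $2^{1-\theta_Q(e)}\leq1/n$, and $\mathbb{E}[2^Z]\leq(1+1/n)^n<3$.
By Markov's inequality, $\Pr[Z>6|Q|\log n]\leq3n^{-6|Q|}$.
There are at most $n^{2q}$ collections of $q$ lines, and $\sum_{q\geq1}3n^{-4q}\leq4n^{-4}$. This proves $(*)$.

\subsubsection*{Step 2: Few deletions from every line}
Assume $(*)$ and fix $Q$. Give each entry $p$ of $Q$ a variable $y_p\in[0,1]$, the extent to which it is kept.
Call $y$ {\em admissible} for a line $i$ if $\sum_{p\in i}(1-y_p)\leq12\log n$.
We claim that some $y$, admissible for all lines of $Q$, satisfies
\begin{equation}
\label{eqn:lp}
\sum_{p\ni e}y_p\leq88\,\mu_Q(e)+49\log^2n\qquad\mbox{for every link }e.
\end{equation}
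The lemma follows from the claim. Find $y$ by linear programming, and strike out the entries with $y_p<1/2$.
Each line loses at most $24\log n$ entries, and the number of remaining entries containing $e$ is at most twice the right side of (\ref{eqn:lp}).

To prove the claim, give the links prices $z_e\geq0$ with $\sum_ez_e=1$. The price of an entry is $z(p)=\sum_{e\in p}z_e\leq1$.
For a line $i$, define
\[
t_i=\min\Big\{\sum_{p\in i}y_p\,z(p):\ y\mbox{ is admissible for }i\Big\},\qquad a_i=\sum_ez_e\,\mu_{\{i\}}(e).
\]
The constraints of different lines involve different variables.
So, by the minimax theorem, it suffices to show that for all prices
\begin{equation}
\label{eqn:dual}
\sum_{i\in Q}t_i\leq88\sum_{i\in Q}a_i+49\log^2n .
\end{equation}

Call a line {\em costly} if $t_i>\max\{88a_i,n^{-2}\}$. The other lines contribute at most $88\sum_{i\in Q}a_i+1$ to the left side.
Since $t_i\leq n$, the costly lines fall into at most $3\log n+1\leq4\log n$ classes, in each of which $\tau<t_i\leq2\tau$ for some $\tau$.

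Let $Q'$ be a nonempty class, and apply $(*)$ to $Q'$.
At least half of its lines lose at most $12\log n$ entries. For these lines, the indicator vector of the surviving entries is admissible.
Hence the total price of the surviving entries is at least $\tau|Q'|/2$. On the other hand, it is at most
$\sum_ez_e\theta_{Q'}(e)=11\sum_{i\in Q'}a_i+\log2n$. It follows that
\[
\sum_{i\in Q'}t_i\leq2\tau|Q'|\leq44\sum_{i\in Q'}a_i+4\log2n\leq\frac12\sum_{i\in Q'}t_i+4\log2n,
\]
where the last step uses that the lines are costly.
Thus each class contributes at most $8\log2n\leq12\log n$.
All classes together contribute at most $48\log^2n$, which proves (\ref{eqn:dual}).
\qed

\section{The Lower Bound: Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Let $h$ be a large integer, and put $b=h^5$ and $M=(4b)^h$.

\subsubsection*{The network}
We define graphs $G_j$, each with two {\em poles}. The graph $G_0$ is a single link.
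For $j\geq1$, a {\em branch} consists of two copies of $G_{j-1}$ in series, which we call {\em partners}.
A {\em diamond} consists of two branches in parallel, and $G_j$ consists of $b$ diamonds in series.
By induction, $G_j$ has $(4b)^j$ links and contains $2^j$ link-disjoint paths between its poles.
The copies of $G_j$ that arise in the construction of $G_h$ are the {\em pieces of level $j$}.

The nodes of $G_h$ have no processors.
For every piece of level $j\geq1$, add two new nodes, called its {\em hosts}. Join one to each pole by $2^{j-1}$ parallel links.
This adds at most $M$ hosts and at most $M$ links.
Number the hosts $1,2,\ldots$, and give host $z$ exactly $zM^3$ processors.
Then $M^3\leq n\leq M^5$. Hence $M\geq n^{1/5}$, every host has at least $n^{3/5}$ processors, and $h=\Theta(\log n/\log\log n)$.

Fix a table. We construct a job $J$ with $\opt(J)\leq M$ on which every mapping has congestion at least $hM/8$.

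\subsubsection*{Marking the branches}
A {\em crossing} of a piece is a simple path inside the piece between its poles.
In a piece of level at least one, a crossing uses one branch of each of the $b$ diamonds, and it crosses both partners in that branch.

Consider every set of at most $34h$ table paths, together with every piece of level at least one that has a crossing inside their union.
For each such combination, fix one such crossing and call it {\em listed}.
The number of listed crossings is at most $(n^2+1)^{34h}M=\exp(O(h^2\log h))$.

Now {\em mark} one branch of every diamond, independently and uniformly at random.
Call a crossing {\em fair} if, in every piece of level at least one that it crosses (including its own),
it uses the marked branch in at least $(1-\frac1{2h})\frac b2$ of the $b$ diamonds.
By Hoeffding's inequality and a union bound over the pieces, a fixed crossing is unfair with probability at most
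$M\exp(-b/(8h^2))=M\exp(-h^3/8)$.
So, for large $h$, there is a marking under which all listed crossings are fair. Fix such a marking.

Call a piece {\em active} if every branch containing it is marked.
Then $G_h$ is active, and the partner of an active piece is active.
There are $(2b)^{h-j}$ active pieces of level $j$; in particular, there are $(2b)^h$ active links.
A fair crossing of an active piece of level $j\geq1$ contains fair crossings of at least $(1-\frac1{2h})b$ active pieces of level $j-1$.
Therefore the number of active links on it is at least
\begin{equation}
\label{eqn:fair}
\Big(1-\frac1{2h}\Big)^jb^j\geq\frac{b^j}2 .
\end{equation}

\subsubsection*{The job}
For every sufficiently large number of vertices, there is an $8$-regular graph in which every set $S$ of at most half the vertices
has at least $|S|$ outgoing edges~\cite{Bollobas}.
For each host $z$, create a {\em cluster} $z$ of $zM^3$ tasks, with one unit message for each edge of such a graph.
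For every active piece of level $j\geq1$, add a matching of $f_j=2^{j-1}M$ unit messages between the clusters of its two hosts.
The resulting job $J$ has degree at most $9$.

To see that $\opt(J)\leq M$, map each cluster to its own host.
In an active piece of level $j\geq1$, the unmarked branches of its $b$ diamonds provide $2^{j-1}$ link-disjoint crossings.
Extend them to the two hosts by distinct links, and send $M$ messages along each.
No active piece lies inside an unmarked branch, so different active pieces use disjoint sets of links.

\subsubsection*{Every cluster stays at its host}
Consider any mapping. If its congestion exceeds $hM$, we are done. So assume that it does not.
A host of a piece of level $j$ has $2^{j-1}$ links, so at most $hf_j$ messages have exactly one end on it.
Put $\kappa=hf_h$, and note that $\kappa<M^2$.

Each cluster $y$ has at least $M^2>\kappa$ tasks on some host $z(y)$.
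By expansion, it then has all but at most $\kappa$ of its tasks there.
Since $2\kappa<M^3$, counting processors gives $z(y)\geq y$.
It also shows that two clusters $y\neq y'$ can have $z(y)=z(y')=z$ only if $y+y'\leq z$.
By downward induction on $y$, we get $z(y)=y$ for every $y$.

Call a task a {\em stray} if it is not on the host of its cluster.
By expansion again, a cluster belonging to a piece of level $j$ has at most $hf_j$ strays.

\subsubsection*{Short chains of messages}
Fix an active piece $C$ of level $j\geq1$. View its two clusters and their messages as an undirected graph.
Consider any cut that separates the non-strays of the first cluster from those of the second.
Let $S$ and $S'$ be the sets of tasks of the two clusters that lie opposite to the non-strays of their own cluster.
They consist of strays, so each is less than half of its cluster.
The cut contains at least $|S|+|S'|$ messages inside the clusters, and at least $f_j-|S|-|S'|$ messages of the matching.

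By Menger's theorem, there are $f_j$ edge-disjoint chains of messages, each joining a non-stray of the first cluster to a non-stray of the second.
We may assume that all their interior tasks are strays.
Every message on these chains then belongs to the matching or has a stray end.
So the chains have at most $f_j+8\cdot2hf_j\leq17hf_j$ messages in total, and at least $f_j/2$ of them have at most $34h$ messages each.

Take one of these short chains. The union of its table paths connects the two hosts of $C$, so it contains a simple path between the poles of $C$.
This path lies in $G_h$, because a host has only one neighbor.
If $j=h$, the path is a crossing of $C$.
If $j<h$, follow it from the pole that $C$ shares with its partner.
It must enter one of these two pieces, and it can leave that piece only through the other pole.
In either case the union contains a crossing of an active piece of level $j$.
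It therefore contains a listed crossing of that piece, which is fair.
By (\ref{eqn:fair}), the messages of the chain put a total load of at least $b^j/2$ on active links.

Different chains, for the same piece or for different pieces, have no message in common.
So the total load on the active links is at least
\[
\sum_{j=1}^h(2b)^{h-j}\cdot\frac{f_j}2\cdot\frac{b^j}2=\frac{hM}8\,(2b)^h .
\]
Since there are $(2b)^h$ active links, one of them has a load of at least $hM/8$.
\qed

\end{document}
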